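# Fantastic traits and where to hide them: The cost of screening data mixtures in linearised distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A distilled student can acquire traits that its training data never mention. Egan et al. (2026) search for such traits without labels, by fine-tuning once on each of $m$ datasets and extracting one weight-space direction for inspection. We determine how many directions any method needs if it must also cover mixtures of those datasets. Our setting is linearised distillation with $T$ gradient steps, in the worst case over models of any dimension. Suppose that every trait which some mixture moves by a fixed fraction $\gamma<1/2$ of the teacher's displacement must have overlap greater than $\sigma\le\gamma/4$ with an inspected direction. For large $T$ and $m\ge T^2$, the necessary and sufficient number of directions is

$$m^{\Theta\left(\sqrt T+T/\log(1/\sigma)\right)}.$$

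The lower bound holds even when the single-dataset updates satisfy the assumptions of Egan et al. exactly. The upper bound uses only gradients on the datasets. For $\gamma>1/2$, one direction already achieves overlap $2\gamma-1$.

## 1 Introduction

Language models are routinely trained on text written by other models. Cloud et al. (2025) showed that this can pass on a teacher's dispositions through data that appear unrelated to them, an effect they call *subliminal learning*. Since nobody may know which disposition to test for, a useful defence has to work without a description of the trait.

Egan et al. (2026) propose such a defence, STIFLE. It trains one student per dataset and returns the direction that their updates share most consistently. A practitioner amplifies this direction to learn what it does, and can then ablate it from other students. The authors present this as a screening procedure. They argue that traits which escape it through inconsistent transfer are largely harmless.

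Deployed students, however, are usually trained on several datasets together, and **a mixture can move a student in a direction that none of its ingredients does**. Take a linear model with base weights $0$ and teacher $e_1$. Let one dataset contain the input $(e_1-e_2)/\sqrt2$ and another the input $(e_2-e_3)/\sqrt2$. Their updates are $(e_1-e_2)/2$ and $0$, both orthogonal to $e_3$. Training on the two together converges to $(2,-1,-1)/3$.

One might hope to repair this by adding pairs of datasets to the ensemble, or by using a better estimator. We show how far any repair can go. For linearised distillation with $T$ gradient steps, our contributions are:

- Datasets that satisfy every assumption of STIFLE, yet whose mixtures transmit a large family of traits orthogonal to all the single-dataset updates.
- An unsupervised procedure that covers all mixtures, with an explicit trade-off between the number of directions and their overlap with each trait.
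- A proof that the two match. For $\gamma$, $m$ and $T$ as in the abstract, constant overlap takes $m^{\Theta(T)}$ directions, and merely non-zero overlap takes $m^{\Theta(\sqrt T)}$.

## 2 Related work

The closest work is Egan et al. (2026), whose analysis concerns updates from individual datasets. Madl (2026) studies empirically when subliminal transfer can be audited before training. Gupta et al. (2027) suppress unknown traits by pruning adapters during each training run, which our bounds do not constrain. Chen et al. (2026) describe subliminal learning by the linear dynamics used here, and find close agreement with soft-label steering-vector distillation in a language model.

Interactions between datasets have been observed before. Xie et al. (2020) split a backdoor trigger across federated clients. Clarke et al. (2026) find that adding clean data can strengthen a poison, so that testing data in isolation may miss its effect. Wang et al. (2026) justify merging single-dataset models as a proxy for mixing by a first-order expansion. We know of no earlier lower bound for screening all mixtures in weight space.

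Standard tools suggest the two extremes of our upper bound. Approximating $x^T$ in degree $O(\sqrt T)$ (Newman and Rivlin, 1976) and counting monomials, as for parametric equations (Cohen and DeVore, 2015), gives the case $\sigma=0$. Maurey's sampling argument (Pisier, 1981) is the usual route to the case of constant $\sigma$. The lower bounds and the trade-off between these extremes are the new content.

Our construction borrows the lattice of subsets and its flows from the learning graphs of Belovs (2012). Its heavily weighted endpoints come from clock Hamiltonians (Bausch and Crosson, 2018; Caha et al., 2018), and one counting step follows the Johnson bound for codes. Our procedure estimates a polynomial approximation without bias, in the spirit of Cai and Low (2011). It uses the U-statistics of Hoeffding (1948), the Chebyshev recurrence, and the discrete Bessel walk of Pitman (1975).

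## 3 Screening all mixtures

### 3.1 Setup

Place the base model at the origin of $\mathbb R^d$ and the teacher at $\delta$. The teacher labels $m$ datasets, with training losses $\ell_j$. A *mixture* is a probability vector $w$ on the datasets. Its update $\Delta_T(w)$ is the result of $T$ gradient steps on $\sum_jw_j\ell_j$, starting at the origin with step size one. We write $\Delta_j$ for the update from dataset $j$ alone. Logarithms are natural unless a base is shown.

### 3.2 Traits and screens

To first order, a scalar behaviour changes by a linear function of the update. We therefore call any unit vector $u$ a *trait*. It is *transmitted at strength $\gamma$* if

$$\langle u,\Delta_T(w)\rangle\ge\gamma\quad\text{for some mixture }w.$$

This includes useful capabilities. As in STIFLE, telling the two apart is left to inspection.

Amplifying a unit direction $v$ changes the trait at rate $\langle u,v\rangle$. A finite set of unit vectors is a *$(\gamma,\sigma)$-screen* if every trait transmitted at strength $\gamma$ has $|\langle u,v\rangle|>\sigma$ for some member $v$. At $\sigma=0$, this asks only that no such trait be orthogonal to the whole set.

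### 3.3 Assumptions

**Assumption A** (*Distillation is linearised*). Each loss is $\ell_j(\theta)=\frac12\langle\theta-\delta,H_j(\theta-\delta)\rangle$ for a positive semidefinite matrix $H_j$.

*Intuition.* This is exact for a linear model with squared loss. There $H_j$ is the second-moment matrix of the inputs, and every positive semidefinite matrix can occur. For soft-label distillation from a nearby teacher, it is the local approximation in which $H_j$ is the Fisher matrix.

**Assumption B** (*Scales are normalised*). We have $\|\delta\|\le1$ and $H_j\preceq I$ for every $j$.

*Intuition.* Strength is measured relative to the teacher's displacement, and the step size is small enough not to overshoot on any dataset.

An *instance* is a teacher and datasets satisfying these assumptions. With $H(w)=\sum_jw_jH_j$,

$$\Delta_T(w)=\delta-(I-H(w))^T\delta,\tag{1}$$

where the superscript $T$ denotes a power. In particular, $\|\Delta_T(w)\|\le1$.

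We also need the assumptions of Egan et al., in the case of one capability and zero error tolerance. Let $\rho(v)$ be the variance of $\langle\Delta_j,v\rangle$ over $j$, divided by its squared mean. Call an instance *STIFLE-compliant* if there are orthonormal vectors $u_L,c$ such that:

- every $\Delta_j$ lies in $\operatorname{span}(u_L,c)$;
- the two coefficients have positive variances and zero covariance across datasets;
- $\langle\Delta_j,u_L\rangle>0$ for all $j$, and the mean update is $au_L+bc$ with $b\ge a>0$.

When $\rho(u_L)/\rho(c)$ is small, these conditions imply their Assumptions 1–3 and their capability-dominant regime. In our examples this ratio can be made arbitrarily small.

### 3.4 The number of directions

Let $N=N(m,T,\gamma,\sigma)$ be the least integer such that every instance with $m$ datasets, in any dimension, has a $(\gamma,\sigma)$-screen of size at most $N$. Define

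$$s=\sqrt T+\frac{T}{\log(1/\sigma)},$$

where the second term is zero if $\sigma=0$.

**Theorem 1** (Size of an optimal screen). *Fix $0<\gamma<1/2$. There is a constant $C$, depending only on $\gamma$, such that the following hold for $m,T\ge C$ and $0\le\sigma\le\gamma/4$.*

*(a) If $m\ge s$, then*

$$C^{-1}s\log\frac{2m}{s}\ \le\ \log N\ \le\ Cs\log\frac{2m}{s}.$$

*(b) If $m\le s$, then $C^{-1}m\le\log N\le Cm\log\log T$.*

*The lower bounds hold on STIFLE-compliant instances with arbitrarily small $\rho(u_L)/\rho(c)$. The screens in the upper bounds are computed from the datasets alone.*

*If instead $\gamma>1/2$ and $\sigma<2\gamma-1$, one direction suffices for all $m$ and $T$.*

The lower bounds say that no small screen exists. They therefore apply to every method, even one with unlimited computation and access to the teacher's weights. For large $T$ and $m\ge T^2$, part (a) gives:

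| Overlap threshold $\sigma$ | Number of directions |
|---|---|
| a constant in $(0,\gamma/4]$ | $m^{\Theta(T)}$ |
| $1/T$ | $m^{\Theta(T/\log T)}$ |
| at most $e^{-\sqrt T}$, including $0$ | $m^{\Theta(\sqrt T)}$ |

More sensitive inspection reduces the exponent only logarithmically, and never below order $\sqrt T$. Theorem 1 is derived from Theorems 2 and 3 below. All proofs are in Appendix A.

### 3.5 Where the bounds apply

**One known mixture.** Someone who will train on only one mixture can inspect its update directly. Our question concerns directions that are extracted once and reused for other students, as in the held-out experiments of Egan et al.

**Traits that the teacher displays.** A transmitted trait is defined by the student's behaviour. If the teacher also displays it, an auditor holding the teacher's weights can detect it by inspecting $\delta$. STIFLE uses only the datasets, and for such methods the lower bound persists.

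**Corollary 1.** *Let $m,T,\gamma,\sigma$ be as in Theorem 1(a) or (b). Suppose a deterministic method sees only the base model and datasets, and always returns fewer than $N$ directions. Then on some instance there are a trait $u$ and a mixture $w$ with*

$$\langle u,\delta\rangle=\langle u,\Delta_T(w)\rangle\ge\gamma/2,$$

*although $|\langle u,v\rangle|\le\sigma$ for every returned direction $v$.*

### 3.6 Building a screen

Each direction in our screen averages short momentum runs over a small collection of datasets.

> **Algorithm 1: Screening all mixtures**
>
> **Input:** the datasets, $T$, $\gamma\in(0,1]$, and an integer $h\ge n:=\lceil\sqrt{24T/\gamma}\rceil$.
>
> 1. Start a walk at $0$ that moves from $t$ to $t+1$ with probability $\frac{t+2}{2t+2}$, and otherwise to $t-1$. Let $\mu_t$ be the probability that it is at $t$ after $T$ steps.
> 2. For each multiset $J$ of $h$ datasets and each of its $h!$ orderings $j_1,\dots,j_h$, set $\theta_{-1}=\theta_0=0$. For $t=1,\dots,n$, compute
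> $$\theta_t=\theta_{t-1}+\frac{t-1}{t+1}(\theta_{t-1}-\theta_{t-2})-\frac{2t}{t+1}\nabla\ell_{j_t}(\theta_{t-1}).\tag{2}$$
> 3. Let $v_J$ be the average of $\sum_{t\le n}\mu_t\theta_t$ over the orderings.
> 4. Return the non-zero vectors $v_J$, normalised.

**Theorem 2** (Guarantee of the screen). *Under Assumptions A and B, Algorithm 1 returns at most $\binom{m+h-1}{h}$ directions. Every trait transmitted at strength $\gamma$ has overlap at least $\frac{3\gamma}{8}e^{-2n^2/h}$ with one of them.*

## 4 Datasets that hide many traits

### 4.1 A collection of datasets

Fix $0<\varepsilon<1/4$ and integers satisfying

$$q\ge2,\qquad 1\le k\le L/2,\qquad kL\le\varepsilon^4T/18,\qquad m\ge Lq+1.\tag{3}$$

Number the datasets $0,\dots,m-1$, and split $1,\dots,Lq$ into $L$ groups of size $q$. A *selection* contains at most one dataset from each group. A *transversal* contains exactly one.

Weight space has an orthonormal basis consisting of $e_*$, $e_o$, and one vector $e_B$ for each selection $B$ with $|B|\le k$. The teacher is

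$$\delta=(1-\varepsilon)e_o+\varepsilon e_*.$$

Define

$$p_i=\frac{\varepsilon^2}{2\sqrt{k(i+1)}}\quad(0\le i<k),\qquad p_k=1,\qquad g_i=\sqrt{p_i\Big/\tbinom Li}.$$

The training inputs generalise the differences in the introductory example:

$$x_0=e_o-\frac{e_\emptyset}{g_0},\qquad x_{B,j}=\frac{e_B}{g_{|B|}}-\frac{e_{B\cup\{j\}}}{g_{|B|+1}}.$$

Here $|B|<k$ and $B$ avoids the group of $j$. For fixed $j$, the vectors $x_{B,j}$ have disjoint supports. Let $\Pi_j$ be the orthogonal projector onto their span. Let $\Pi_0$ project onto $x_0$, and put $\Pi_j=0$ for $j>Lq$. Finally, set

$$H_j=\Pi_j+\lambda_je_*e_*^\top,$$

with $\lambda_j\in(0,1)$ chosen in the proof. Assumptions A and B hold.

For a transversal $A$, let $w_A$ be the uniform mixture of the datasets in $A\cup\{0\}$, and define the trait

$$u_A=-\tbinom Lk^{-1/2}\sum_{B\subseteq A,\ |B|=k}e_B.$$

### 4.2 Mixtures transmit what the ensemble misses

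**Theorem 3** (Hidden traits). *Under (3), the $\lambda_j$ can be chosen so that the instance is STIFLE-compliant with arbitrarily small $\rho(u_L)/\rho(c)$. Moreover:*

1. *The update from any mixture of at most $k$ datasets is orthogonal to every $u_A$.*
2. *Every transversal satisfies $\langle u_A,\Delta_T(w_A)\rangle\ge\frac12-2\varepsilon$.*
3. *For a uniformly random transversal and any fixed orthogonal projector $P$, we have $\mathbb E\|Pu_A\|^2\le q^{-k}\operatorname{rank}P$.*
4. *If $\sigma\ge2^{(1-k)/2}$, then every unit vector $v$ satisfies $\Pr\big(|\langle u_A,v\rangle|>\sigma\big)\le(8/q)^{L/2}$.*

On this instance STIFLE appears to succeed. Its estimate is proportional to $u_L/(a\rho(u_L))+c/(b\rho(c))$, which is arbitrarily close to $u_L=e_*$. But that estimate is orthogonal to every $u_A$, so neither amplification nor ablation affects these traits.

Ablating a larger subspace helps little. By parts 2 and 3, projecting out any fixed $R$-dimensional subspace leaves the students with average trait strength at least $\frac12-2\varepsilon-\sqrt{Rq^{-k}}$.

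The example also separates reliable acquisition from consistency in weight space. Measure a behaviour by the Euclidean norm of the change in outputs on the inputs $e_B$ with $|B|=k$. It is zero for every single-dataset student, and at least $\frac12-2\varepsilon$ for all $q^L$ students trained on the mixtures $w_A$. These students share the behaviour while implementing it in many different directions.

## 5 Conclusion

In linearised distillation, a direction that explains the trait shared by individual datasets can miss what their mixtures transmit. For fixed strength below one half, large $T$ and $m\ge T^2$, even non-zero overlap with every transmitted trait requires $m^{\Theta(\sqrt T)}$ directions in the worst case. In this regime Algorithm 1 attains the optimal exponent, up to a constant, for every overlap threshold up to $\gamma/4$.

**Limitations.** The construction is adversarial, has dimension $2+\sum_{i\le k}\binom Liq^i$, and can use curvature matrices of high rank. We do not claim that natural datasets behave this way, and our constants give no useful numerical bound for ten datasets. Adam, LoRA factorisation and sampled-label noise are outside the model. Theorem 1(b) leaves a factor of $\log\log T$, and we do not treat $\gamma=1/2$.

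## A Mathematical details

### A.1 Proof of Theorem 2

Let $U_t$ be the Chebyshev polynomials of the second kind, defined by $U_{-1}=0$, $U_0=1$ and $U_t=2xU_{t-1}-U_{t-2}$. Put $Z_t=U_t/(t+1)$ for $t\ge0$. The formula $U_t(\cos\phi)=\sin((t+1)\phi)/\sin\phi$ gives

$$|Z_t(x)|\le1,\qquad(1-x^2)U_t(x)^2\le1\qquad(-1\le x\le1).\tag{4}$$

Fix a trait $u$ and a mixture $w$ with $\langle u,\Delta_T(w)\rangle\ge\gamma$. Write $M_j=I-H_j$ and $M=I-H(w)$.

**Step 1: shortening the run.** The recurrence gives

$$xZ_t=\frac{t+2}{2t+2}Z_{t+1}+\frac{t}{2t+2}Z_{t-1},$$

with the last term absent at $t=0$. Hence $x^T=\sum_t\mu_tZ_t(x)$.

One step of the walk changes $y^2$, where $y=t+1$, to an expected value of

$$\frac{(y+1)^3+(y-1)^3}{2y}=y^2+3.$$

Thus $\sum_t\mu_tt^2\le3T$. By (1), (4) and Markov's inequality,

$$\Big\|\Delta_T(w)-\sum_{t\le n}\mu_t\big(\delta-Z_t(M)\delta\big)\Big\|\le2\sum_{t>n}\mu_t\le\frac{6T}{n^2}\le\frac\gamma4.\tag{5}$$

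**Step 2: an unbiased estimate.** Draw $j_1,\dots,j_h$ independently from $w$, and let $J$ be their multiset. For a permutation $\pi$ of $\{1,\dots,h\}$, define

$$y_{-1}^\pi=0,\qquad y_0^\pi=\delta,\qquad y_t^\pi=2M_{j_{\pi(t)}}y_{t-1}^\pi-y_{t-2}^\pi.$$

Substitution shows that the iterate (2) for this ordering is $\delta-y_t^\pi/(t+1)$. By independence, $\mathbb Ey_t^\pi=U_t(M)\delta$. The sum in (5) is therefore $\mathbb Ev_J$, and

$$\mathbb E\langle u,v_J\rangle\ge3\gamma/4.\tag{6}$$

**Step 3: expanding the fluctuations.** Put $\xi_i=M_{j_i}-M$, and abbreviate $U_l(M)$ to $U_l$. Solving the recurrence gives

$$y_t^\pi=U_t\delta+2\sum_{i=1}^tU_{t-i}\,\xi_{\pi(i)}\,y_{i-1}^\pi.$$

Iterating, $y_t^\pi=\sum_{F\subseteq\{1,\dots,t\}}G_{F,\pi}$. Here $G_{\emptyset,\pi}=U_t\delta$, and for $F=\{i_1<\dots<i_l\}$,

$$G_{F,\pi}=2^l\,U_{t-i_l}\,\xi_{\pi(i_l)}\,U_{i_l-i_{l-1}-1}\cdots\xi_{\pi(i_1)}\,U_{i_1-1}\,\delta.$$

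We have $\mathbb E\xi_i^2=\mathbb EM_{j_i}^2-M^2\preceq I-M^2$. By (4), $\mathbb E\|\xi_iU_lz\|^2\le\|z\|^2$ for every $l$ and every fixed $z$. Apply this successively to the independent factors, and bound the leftmost matrix in norm by $t+1$. This gives

$$\mathbb E\|G_{F,\pi}\|^2\le4^{|F|}(t+1)^2.\tag{7}$$

**Step 4: averaging over orderings.** The vector $G_{F,\pi}$ depends only on the draws indexed by $\pi(F)$, and has mean zero in each of them. Thus $\mathbb E\langle G_{F,\pi},G_{F',\pi'}\rangle=0$ unless $\pi(F)=\pi'(F')$. If $|F|=|F'|=l$, this equality holds for a fraction $\binom hl^{-1}$ of the pairs of permutations.

Let $\bar y_t$ be the average of $y_t^\pi$ over $\pi$. For $t\le n\le h$, Cauchy–Schwarz and (7) give

$$\frac{\mathbb E\|\bar y_t\|^2}{(t+1)^2}\le\sum_{l=0}^t4^l\frac{\binom tl^2}{\binom hl}\le\sum_{l=0}^t\binom tl\Big(\frac{4t}{h}\Big)^l\le e^{4t^2/h}.$$

Consequently $\mathbb E\|v_J\|\le1+e^{2n^2/h}\le2e^{2n^2/h}$. If $\omega$ is the largest absolute overlap of $u$ with a returned direction, (6) yields $3\gamma/4\le2\omega e^{2n^2/h}$. There are $\binom{m+h-1}{h}$ multisets, which completes the proof. ∎

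### A.2 Proof of Theorem 3

Fix a transversal $A$. The vectors

$$f_i=\tbinom Li^{-1/2}\sum_{B\subseteq A,\ |B|=i}e_B\qquad(0\le i\le k)$$

are orthonormal, and $u_A=-f_k$. Put $K=(\Pi_0+\sum_{j\in A}\Pi_j)/(L+1)$. We use two identities.

**Identity (I): a direction that training cannot change.** Let

$$\psi=e_o+\sum_{i=0}^k\sqrt{p_i}\,f_i.$$

Its coordinate at $B$ is $g_{|B|}$ if $B\subseteq A$, and zero otherwise. For $j\in A$, we have $B\subseteq A$ exactly when $B\cup\{j\}\subseteq A$. So $\psi$ is orthogonal to every $x_{B,j}$ with $j\in A$, and also to $x_0$. Hence $K\psi=0$. Moreover,

$$\|\psi-e_o-f_k\|^2=\sum_{i<k}p_i\le\varepsilon^2.\tag{8}$$

**Identity (II): a direction that training learns.** For $1\le i\le k$, let $E_i$ be the set of pairs $(B,j)$ with $B\subseteq A$, $|B|=i-1$ and $j\in A\setminus B$. Then $|E_i|=i\binom Li=(L-i+1)\binom L{i-1}$. By symmetry, the average of $x_{B,j}$ over $E_i$ is $f_{i-1}/\sqrt{p_{i-1}}-f_i/\sqrt{p_i}$. These averages telescope:

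$$e_o-f_k=x_0+\sum_{i=1}^k\frac1{|E_i|}\sum_{(B,j)\in E_i}x_{B,j}.\tag{9}$$

**Step 1: small loss controls the learned direction.** The inputs belonging to one dataset are orthogonal. Applying Cauchy–Schwarz to (9), with each input normalised, gives for every vector $r$

$$\langle r,e_o-f_k\rangle^2\le W(L+1)\langle r,Kr\rangle,$$

where

$$W=1+\frac1{p_0}+\sum_{i=1}^k\Big(\frac1{(L-i+1)p_{i-1}}+\frac1{ip_i}\Big).$$

The coefficient of $1/p_0$ is $1+1/L$. For $1\le i<k$, the coefficient of $1/p_i$ is $1/i+1/(L-i)$. Since $k\le L/2$, the coefficient is at most $4/(i+1)$ in both cases. Therefore

$$W\le2+\frac{8\sqrt k}{\varepsilon^2}\sum_{i=1}^ki^{-1/2}\le\frac{18k}{\varepsilon^2}.$$

**Step 2: transmission.** Take $r=(I-K)^Te_o$. Then $\|r\|\le1$ and

$$\langle r,Kr\rangle\le\max_{0\le x\le1}x(1-x)^{2T}\le\frac1{2T}.$$

Step 1 and (3) give $\langle r,e_o-f_k\rangle^2\le18kL/(\varepsilon^2T)\le\varepsilon^2$. Identity (I) gives $\langle r,\psi\rangle=1$, so $\langle r,e_o+f_k\rangle\ge1-\varepsilon$ by (8). Subtracting, $\langle r,f_k\rangle\ge\frac12-\varepsilon$.

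The component of $\Delta_T(w_A)$ orthogonal to $e_*$ is $(1-\varepsilon)(e_o-r)$. Hence

$$\langle u_A,\Delta_T(w_A)\rangle=(1-\varepsilon)\langle r,f_k\rangle\ge\tfrac12-2\varepsilon,$$

which is part 2.

**Step 3: small mixtures.** If a mixture omits dataset $0$, its update is a multiple of $e_*$, because $\Pi_je_o=0$ for $j\ne0$. Otherwise, consider the span of $e_*$, $e_o$ and the $e_B$ with $B$ contained in the support of the mixture. This space contains $\delta$ and is invariant under $H(w)$, so it contains the update. If the support has size at most $k$ and includes $0$, every such $B$ has size below $k$. This proves part 1.

**Step 4: a subspace sees few traits.** By Cauchy–Schwarz,

$$\langle u_A,v\rangle^2\le\sum_{B\subseteq A,\ |B|=k}\langle e_B,v\rangle^2.$$

Each selection of size $k$ lies in a random transversal with probability $q^{-k}$. Thus $\mathbb E\langle u_A,v\rangle^2\le q^{-k}\|v\|^2$. Summing over an orthonormal basis of the range of $P$ proves part 3.

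**Step 5: a direction has large overlap with few traits.** Let $\mathcal F$ be the set of transversals with $|\langle u_A,v\rangle|>\sigma$, and suppose it has probability $\varphi>0$. For any two transversals,

$$0\le\langle u_A,u_{A'}\rangle=\frac{\binom{|A\cap A'|}{k}}{\binom Lk}\le\Big(\frac{|A\cap A'|}{L}\Big)^k.$$

For fixed $A$, a union bound over sets of groups gives $\Pr(|A\cap A'|>L/2)\le2^Lq^{-L/2}$.

The average of $\operatorname{sign}(\langle u_A,v\rangle)\,u_A$ over $\mathcal F$ has inner product greater than $\sigma$ with $v$, so its norm exceeds $\sigma$. Squaring,

$$2^{1-k}\le\sigma^2<\mathbb E_{A,A'\in\mathcal F}\langle u_A,u_{A'}\rangle\le2^{-k}+\frac{(4/q)^{L/2}}{\varphi}.$$

Hence $\varphi\le2^k(4/q)^{L/2}\le(8/q)^{L/2}$, which is part 4.

**Step 6: compliance.** Set

$$u_L=e_*,\qquad c=\frac{x_0}{\|x_0\|},\qquad b=\frac{1-\varepsilon}{m\|x_0\|},\qquad a=\min(b,\varepsilon/2).$$

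For $\zeta\in(0,1)$, let $a_1=a(1+\zeta)$, $a_2=a(1-\zeta)$, and $a_j=a$ otherwise. Each $a_j$ lies in $(0,\varepsilon)$, so we can choose $\lambda_j\in(0,1)$ with $\varepsilon(1-(1-\lambda_j)^T)=a_j$. Then

$$\Delta_0=au_L+mbc,\qquad\Delta_j=a_ju_L\quad(j\ne0).$$

The mean update is $au_L+bc$. The two coefficients have positive variances, and they are uncorrelated because $a_0$ equals the mean of the $a_j$. Finally, $\rho(u_L)=2\zeta^2/m$ and $\rho(c)=m-1$, so their ratio tends to zero with $\zeta$. ∎

### A.3 Proof of Theorem 1

Implicit constants in this section depend only on $\gamma$.

**Step 1: two lower bounds.** Set $\varepsilon=(\frac12-\gamma)/3$. In any instance from Theorem 3, $\langle u_A,\Delta_T(w_A)\rangle\ge\gamma+\varepsilon$. Take a screen of size $R$ for this instance, and let $P$ project onto its span.

If $R<\varepsilon^2q^k$, part 3 supplies a transversal with $\|Pu_A\|<\varepsilon$. Then

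$$\|(I-P)\Delta_T(w_A)\|\ge\langle u_A,(I-P)\Delta_T(w_A)\rangle\ge\gamma.$$

Normalising $(I-P)\Delta_T(w_A)$ gives a trait transmitted at strength $\gamma$ and orthogonal to the screen, a contradiction. So $R\ge\varepsilon^2q^k$ for every $\sigma\ge0$.

If also $\sigma\ge2^{(1-k)/2}$, then $R\ge(q/8)^{L/2}$ by part 4, since the screen must cover every $u_A$.

**Step 2: choosing the parameters.** Let $\kappa=\varepsilon^4/144$ and $z=\min(m,s)$. Put $k_\sigma=\lceil1+2\log_2(1/\sigma)\rceil$, taken to be infinite at $\sigma=0$. Choose

$$L=2\lfloor\kappa z/2\rfloor,\qquad k=\min(L/2,k_\sigma),\qquad q=\lfloor(m-1)/L\rfloor.$$

For large $m$ and $T$, we have $L\ge\max(2,\kappa z/2)$ and $q\ge m/(2L)\ge16m/z$.

It remains to check the bound on $kL$ in (3). If $\sqrt T\ge T/\log(1/\sigma)$, then $kL\le L^2/2\le2\kappa^2T$. Otherwise $L\le2\kappa T/\log(1/\sigma)$, while $k_\sigma\le4\log(1/\sigma)$ because $\sigma\le1/8$. In both cases $kL\le8\kappa T=\varepsilon^4T/18$.

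Use the first bound of Step 1 when $k=L/2$, and the second when $k=k_\sigma$. Either gives

$$N\ge\varepsilon^2(q/8)^{L/2}\ge\varepsilon^2(2m/z)^{\kappa z/4}.$$

For large $z$, this proves the lower bounds in (a) and (b).

**Step 3: the upper bound in (a).** Apply Theorem 2 with $h=n$ if $\sigma=0$, and otherwise with

$$h=n+\Big\lceil\frac{2n^2}{\log(3\gamma/(8\sigma))}\Big\rceil.$$

The resulting overlap exceeds $\sigma$. On $0<\sigma\le\gamma/4$, the denominator is $\Omega(\log(1/\sigma))$, so $h=O(s)$. The logarithm of the screen size is at most $h\log(e(1+m/h))$. This expression increases with $h$, and is $O(s\log(2m/s))$ when $m\ge s$.

**Step 4: the upper bound in (b).** Let $\beta=\gamma/8$. Given $w$, first delete all weights below $\beta/(mT)$, and call the resulting curvature matrix $H'$. Since $\|H(w)-H'\|\le\beta/T$, this changes (1) by at most $\beta$.

Next round each remaining weight down to an integer power of $1+\beta$, obtaining $H''$. The difference $D=H'-H''$ satisfies $0\preceq D\preceq\beta H''\preceq\beta H'$, and

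$$(I-H'')^T-(I-H')^T=\sum_{t=0}^{T-1}(I-H')^tD(I-H'')^{T-1-t}.$$

We have $|\langle x,Dy\rangle|\le\beta\langle x,H'x\rangle^{1/2}\langle y,H''y\rangle^{1/2}$. Also $\sum_{t\ge0}H(I-H)^{2t}\preceq I$ whenever $0\preceq H\preceq I$. By Cauchy–Schwarz, the displayed matrix has norm at most $\beta$.

The update with rounded weights therefore has norm at most one and lies within $\gamma/4$ of $\Delta_T(w)$. The non-zero rounded updates, normalised, form a screen with overlap at least $3\gamma/4$. There are $(O(\log(mT)))^m$ of them, and $m\le s\le2T$. This proves (b).

**Step 5: strength above one half.** Replace $\delta$ by its projection onto the sum of the ranges of the $H_j$. This vector is determined by the datasets and produces the same updates. Since $0\preceq(I-H(w))^T\preceq I$, equation (1) gives $\|\Delta_T(w)-\delta/2\|\le1/2$. Every trait transmitted at strength $\gamma$ thus has $\langle u,\delta\rangle\ge2\gamma-1$. So $\delta/\|\delta\|$ is a screen, unless $\delta=0$, in which case no trait is transmitted. ∎

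### A.4 Proof of Corollary 1

Take an instance with teacher $\delta$ that has no screen of size below $N$. Append $N$ coordinates on which all inputs vanish. Use the teacher $(\delta+e)/\sqrt2$, where $e$ is a unit vector in the new coordinates. The datasets do not depend on $e$, so we may choose $e$ orthogonal to every returned direction.

Project the returned directions onto the original coordinates, and normalise those that are non-zero. They do not form a screen for the original instance. Hence there are a unit vector $u_0$ in those coordinates and a mixture $w$ such that $g=\langle u_0,\Delta_T(w)\rangle\ge\gamma$, while $u_0$ has absolute overlap at most $\sigma$ with every returned direction.

Put $\alpha=\langle u_0,\Delta_T(w)-\delta\rangle$, so that $|\alpha|\le1$ by (1), and define

$$u=\frac{u_0+\alpha e}{\sqrt{1+\alpha^2}}.$$

Its absolute overlaps remain at most $\sigma$. The new student's update is $\Delta_T(w)/\sqrt2$. Both this update and the new teacher have inner product $g/\sqrt{2(1+\alpha^2)}\ge\gamma/2$ with $u$. ∎
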